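# Full Memory or Exponential Delay: Worst-Case Online Change Point Detection on Large, Noisy SPD Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in manifold-valued data can be detected online by storing two running estimates of the Karcher mean. In Euclidean spaces, a few random bits can replace these estimates when the change is large. We show that, in the worst case, no such saving is possible for $p\times p$ symmetric positive definite matrices with the affine-invariant metric. We consider independent samples in a known domain of radius $O(\rho)$. The distributions before and after the change each lie in a ball of radius $\rho$, and their Karcher means are at least $J\rho$ apart, for a fixed $J\ge20$. For large $p$ and $\rho\ge\sqrt p\log p$, we prove that every detector with at most $c\,p^{3/2}\rho$ bits of memory has worst-case delay at least $\exp(c\sqrt p\,\rho)$. When computation is not restricted, both orders are optimal. A rounded version of the detector of Wang, Borsoi and Richard has delay one with $O(p^{3/2}\rho)$ bits. Two moving averages of a single random feature have delay $\exp(O(\sqrt p\,\rho))$ with $O(\sqrt p\,\rho)$ bits. On Grassmann manifolds and real hyperbolic spaces, the same task needs only a constant number of bits.

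## 1. Introduction

Online change point detection (CPD) asks for a decision after each sample of a data stream, based on a summary of the past. The size of this summary is a basic cost of a detector. NEWMA (Keriven et al., 2020) keeps it small by storing two moving averages of random features. Wang, Borsoi and Richard (2024) carried the two-average principle to Riemannian manifolds. Their detector compares two estimates of the Karcher mean, computed by Riemannian stochastic gradient descent (R-SGD) with different step sizes. Its guarantee applies when the jump of the mean is large compared with the dispersion of the data.

This detector stores two full points of the manifold. For $p\times p$ symmetric positive definite (SPD) matrices, that is about $p^2$ numbers. In a Euclidean space, equally large jumps can be detected with a memory that does not depend on the dimension. One may therefore hope to compress the Riemannian detector, perhaps at the price of a moderately longer delay during which the noise is averaged out.

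This paper determines how far such an improvement can go. We consider distributions confined to balls of radius $\rho$, inside a domain of radius $O(\rho)$, and jumps of at least $J\rho$ for a fixed integer $J\ge20$. For large $p$ and $\rho\ge\sqrt p\log p$, the results are the following.

1. **Lower bound:** Any detector on the SPD manifold with at most $c\,p^{3/2}\rho$ bits has worst-case delay at least $\exp(c\sqrt p\,\rho)$ (Theorem 4.1 and Corollary 5.1). This holds with unlimited computation, unlimited pre-change data, and a known candidate change time.

2. **Matching upper bounds:** The detector of Wang et al. (2024), with rounded iterates, has delay one with $O(p^{3/2}\rho)$ bits (Theorem 4.2). NEWMA with one suitable feature has delay $\exp(O(\sqrt p\,\rho))$ with $O(\sqrt p\,\rho)$ bits (Theorem 4.3). Over a range of memory sizes spanning a factor of order $p$, extra memory therefore changes only the constant in the exponent. Neither upper bound accounts for computation.

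3. **Dependence on the manifold:** On Grassmann manifolds, Euclidean spaces and real hyperbolic spaces, 55 bits give delay one in every dimension (Proposition 5.2). Dimension and curvature bounds alone do not determine the memory that is needed.

## 2. Related work

**Online CPD:** Dubey & Müller (2020) test offline for changes in Fréchet means and variances. Wang et al. (2025) give a robust variant of the recursive Riemannian detector, which also stores two points of the manifold. Boniece et al. (2026) and Zhang et al. (2026) study online monitoring in metric spaces. We know of no earlier lower bound relating memory and delay for manifold-valued data.

**Memory and sample size:** Raz (2016) proved that learning parities needs either quadratic memory or exponentially many samples. Our result has the same form. Trade-offs for real-valued data are known for linear regression (Sharan et al., 2019) and mean estimation (Wu et al., 2026), among other problems. In those two results, the extra samples forced by a small memory are not exponential in the dimension.

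**Matrix rank and sketching:** Our hard instances hide a full-rank shift behind low-rank noise. The closest result is due to Sherstov & Storozhenko (2024). Over a finite field $\mathbb F$, they show that distinguishing $\operatorname{rank}(A+B)=r$ from a larger rank needs $\Omega(r^2\log|\mathbb F|)$ bits of communication, even with exponentially small advantage. For real matrices, lower bounds are known for sketches and streams that estimate spectral quantities (Li et al., 2014; Gribelyuk et al., 2025; Yang, 2026). These concern one input matrix and constant error probability. A detector sees many independent samples, and real noise can be averaged, so a different argument is needed.

Our proof borrows three ideas. The first is the hybrid argument for bounded memory (Nisan & Zuckerman, 1996). The second is alternating extraction (Dziembowski & Pietrzak, 2007), of which Lemma A.1 is a Gaussian analogue. The third is moment matching (Lepski et al., 1999).

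## 3. Background

The manifold $\mathcal S_p^{++}$ of SPD matrices carries the *affine-invariant distance*
$$d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F .$$
Every map $x\mapsto gxg^T$ with $g$ invertible is an isometry. The closed ball with center $o$ and radius $\rho$ is denoted by $\mathcal B(o,\rho)$.

This is a Hadamard manifold, so $d(\cdot,o)$ is convex along geodesics. A boundedly supported distribution has a unique *Karcher mean*, the minimizer of $m\mapsto\mathbb E\,d^2(m,x)$. This mean lies in every closed ball that contains the support (Sturm, 2003).

The detector of Wang et al. (2024) starts two iterates at the first sample. For step sizes $\alpha\in\{\lambda,\Lambda\}$, with $\lambda<\Lambda$, it performs the R-SGD updates
$$m_\alpha\leftarrow\exp_{m_\alpha}\!\big(2\alpha\exp^{-1}_{m_\alpha}(x_t)\big).\tag{1}$$
It flags time $t$ when $d(m_\lambda,m_\Lambda)$ exceeds a threshold $\xi$. NEWMA with a real feature $\psi$ performs
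$$z_\alpha\leftarrow(1-\alpha)z_\alpha+\alpha\psi(x_t)\tag{2}$$
and flags time $t$ when $|z_\lambda-z_\Lambda|>\xi$.

Logarithms are natural, and $|\cdot|_\infty$ denotes the largest absolute entry of an array.

## 4. Proposed construction

### 4.1. Problem background

The samples $x_0,x_1,\dots$ are independent. Under $\mathsf H_0$ they all have law $P_1$. Under $\mathsf H_1$ they have law $P_1$ for $t<t_r$ and law $P_2$ for $t\ge t_r$, where $t_r\ge1$.

**Definition 1 (Admissible pairs)** Let $\rho>0$, let $J\ge1$ be an integer, and set $R=2(J+2)\rho$. A pair $(P_1,P_2)$ of distributions on $\mathcal B(I,R)$ is admissible if each $P_j$ is supported in some ball $\mathcal B(o_j,\rho)$ and the two Karcher means are at distance at least $J\rho$.

**Definition 2 (Detectors with $s$ bits)** Such a detector has a state in $\{0,1\}^s$. At time $t$, the new state and the decision to flag $t$ are measurable functions of the old state, $x_t$, $t$, and a random seed independent of the data. The seed and the work done within one time step are not charged.

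**Definition 3 (Optimal delay)** Let $p_{\rm D}$ and $p_{\rm FA}$ be the probabilities, under $\mathsf H_1$ and $\mathsf H_0$ respectively, that one of the $B$ times $t_r,\dots,t_r+B-1$ is flagged. The optimal delay $B^*(s)$ is the least $B$ for which some detector with $s$ bits has the following property: for all sufficiently large $t_r$, every admissible pair gives $p_{\rm D}\ge2/3$ and $p_{\rm FA}\le1/3$. If there is no such $B$, then $B^*(s)=\infty$.

### 4.2. The hard instances

Let $\ell\ge8$ be an even integer, and set
$$k=55(J+2)^2\ell,\qquad L=\frac{\rho}{1250\sqrt\ell},\qquad M=e^L .\tag{3}$$
Assume that $p\ge2k$ and $M\ge k$.

#### 4.2.1. A family of SPD matrices

For $Z\in\mathbb R^{k\times k}$, let
$$\Sigma(Z)=\begin{pmatrix}I&Z\\0&I\end{pmatrix}\begin{pmatrix}I&Z\\0&I\end{pmatrix}^{T}\oplus I_{p-2k}.$$
By invariance, $d(\Sigma(Z),\Sigma(Z'))=d(I,\Sigma(Z-Z'))$. The singular value decomposition of $Z-Z'$ splits the last matrix into $2\times2$ blocks. A singular value $\sigma_i$ contributes the eigenvalues $\exp(\pm2\operatorname{arsinh}(\sigma_i/2))$. Hence
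$$d^2(\Sigma(Z),\Sigma(Z'))=8\sum_{i=1}^k\operatorname{arsinh}^2(\sigma_i/2).\tag{4}$$
The distance is logarithmic in the large singular values. A shift of full rank can thus move a point farther than a much larger perturbation of low rank.

#### 4.2.2. Noise with matched moments

If the change were a plain translation of $Z$, averaging one entry would reveal it. We prevent this with rare outliers that match many moments.

Let $n=\ell-2$, $\alpha_0=M^{-2}$, $w_1=0$ and $w_2=M^{-6}$. Let $\upsilon$ be the uniform law on $[-1,1]$, and let $\mathsf L_i$ be the Legendre polynomials. Define
$$\vartheta(y)=\sum_{i<n}(2i+1)\big(\mathsf L_i(w_2)-\mathsf L_i(0)\big)\mathsf L_i(y),$$
$$\nu_1=(1-\alpha_0)\delta_{w_1}+\big(\alpha_0+(1-\alpha_0)\vartheta\big)\upsilon,\qquad \nu_2=(1-\alpha_0)\delta_{w_2}+\alpha_0\upsilon .$$
By orthogonality, $\int q\vartheta\,d\upsilon=q(w_2)-q(0)$ for every polynomial $q$ of degree less than $n$. On $[-1,1]$ we have $|\mathsf L_i|\le1$ and $|\mathsf L_i'|\le i(i+1)/2$, so $|\vartheta|\le n^4w_2\le\alpha_0$. Thus $\nu_1$ and $\nu_2$ are probability measures with equal moments of every order less than $n$.

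Take the following independent variables:

- standard Gaussian matrices $\Theta\in\mathbb R^{k\times k}$ and $U,V\in\mathbb R^{k\times12\ell}$;
- $y_1,\dots,y_k$ with law $\nu_j$;
- $\zeta_1,\dots,\zeta_k$ uniform on $[-M^{-67},M^{-67}]$.

Set
$$N_j=UV^T+M^{-48}\operatorname{diag}(y_1+\zeta_1,\dots,y_k+\zeta_k).\tag{5}$$
Condition $\Theta$ on $|\Theta|_\infty\le M$. Condition the noise on the event that $|U|_\infty,|V|_\infty\le M$ and that at most $\ell$ of the $y_i$ differ from $w_j$.

The matrix $\Theta$ is drawn once. Given $\Theta$, let $P_j$ be the law of
$$\Sigma\big(M^{114}(\Theta+N_j)\big).\tag{6}$$

### 4.3. Theoretical analysis

All proofs of the theorems are in Appendix A.

#### 4.3.1. Lower bound

**Theorem 4.1.** *Let $\ell\ge8$ be even, define $k$ and $L$ by (3), and assume that $p\ge2k$ and $L\ge\log k$. Then every pair (6) is admissible. For every detector with $s$ bits and all $t_r,B\ge1$,*
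$$\big|\mathbb E_\Theta\{p_{\rm D}-p_{\rm FA}\}\big|\le B\,2^{3(s+1)/(2\ell)}\,e^{-\ell L}.\tag{7}$$
*In particular, $s+1\le\ell^2L/3$ implies $B^*(s)\ge e^{\ell L/2}$.*

For $J>4$, the supports of $P_1$ and $P_2$ are disjoint, so the obstacle is memory alone. The proof shows that the response of a small-memory detector to one diagonal entry of the noise is smooth to order $n$, up to a negligible error. The matched moments then cancel its Taylor polynomial.

#### 4.3.2. Performance guarantees

**Theorem 4.2.** *Let $0<\lambda<\Lambda\le1/2$ and $J\ge3+4/(\Lambda-\lambda)$. Run (1) with $\xi=4\rho$, rounding each iterate to a nearest point of a maximal $2\lambda\rho$-separated subset of $\mathcal B(I,R)$. This detector uses*
$$O\big(Jp^{3/2}\rho+p^2\log(J/\lambda)\big)$$
*bits. For every admissible pair, it almost surely raises no flag under $\mathsf H_0$ and flags $t_r$ under $\mathsf H_1$.*

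**Theorem 4.3.** *Let $J\ge7$ and $\rho\ge1$. There is a random feature $\psi:\mathcal B(I,R)\to[-1,1]$ for which (2), with rounded iterates, meets the requirements of Definition 3 with*
$$s+\log B=O\big(J\sqrt p\,\rho+p\log(p+1)\big).$$

The implied constants in both theorems are absolute. The feature $\psi$ is a polynomial of degree at most $2p$ in the entries of $x$ and $x^{-1}$.

## 5. Application to specific manifolds

### 5.1. The manifold of SPD matrices

**Corollary 5.1.** *For each integer $J\ge20$ there are $c,C>0$ such that, for $p\ge C$ and $\rho\ge\sqrt p\log p$:*

1. *if $s\le c\,p^{3/2}\rho$, then $B^*(s)\ge\exp(c\sqrt p\,\rho)$;*
2. *if $s\ge C\sqrt p\,\rho$, then $B^*(s)\le\exp(C\sqrt p\,\rho)$;*
3. *if $s\ge Cp^{3/2}\rho$, then $B^*(s)=1$.*

*For arbitrary $p,\rho\ge C$, item 1 holds with $p$ replaced by $\bar p=\min\{p,\rho^2/\log^2\rho\}$.*

*Proof.* Let $\ell$ be the largest even integer not exceeding $\bar p/(2500(J+2))^2$. For large $C$ we have $\ell\ge8$, $2k\le\bar p\le\rho^2$, and $L\ge2\log\rho\ge\log k$. Theorem 4.1 applies, with $\ell L$ of order $\sqrt{\bar p}\,\rho$ and $\ell^2L$ of order $\bar p^{3/2}\rho$. When $\rho\ge\sqrt p\log p$, we have $\bar p=p$. Item 2 follows from Theorem 4.3. Item 3 follows from Theorem 4.2 with $\lambda=1/8$ and $\Lambda=3/8$. ∎

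The scale $\rho=\sqrt p$ allows every generalized eigenvalue to fluctuate by a constant factor. At this scale, $O(p^2)$ bits give delay one, while $cp^2/\log^3p$ bits force a delay of at least $\exp(cp/\log p)$.

### 5.2. The Grassmann manifold and spaces of constant curvature

Wang et al. (2024) also apply their detector to the Grassmann manifold. There, the standard technique of sign hashing (Charikar, 2002) removes the memory cost.

**Proposition 5.2.** *Consider a Grassmann manifold, a Euclidean space or a real hyperbolic space, of any dimension. Suppose that $P_1$ and $P_2$ are each supported in a ball of radius $\rho$, and that their expected squared distance functions have global minimizers at least $20\rho$ apart. There is a detector with $s$ bits, independent of the pair, with $p_{\rm FA}\le e^{-s/50}$ and $p_{\rm D}\ge1-e^{-s/50}$ for $B=1$.*

The proof is in Appendix A.4. Taking $s=55$ gives error probabilities below $1/3$.

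## 6. Discussion

In the regime of Corollary 5.1, the detector of Wang et al. (2024) and its baseline NEWMA occupy the two corners of the optimal trade-off between memory and delay. Reducing the memory of the first by more than a constant factor makes the worst-case delay exponential. The results have the following limitations:

- The constants are large and were not optimized. Theorem 4.1 needs $p\ge880(J+2)^2$, so it does not cover the dimensions used in the experiments of Wang et al. (2024).
- The bounds match only for fixed $J$ and $\rho\ge\sqrt p\log p$. The optimal dependence on $J$, and the optimal trade-off for smaller $\rho$, remain open.
- The hard distributions are supported on a submanifold of ill-conditioned matrices. Particular parametric families may be much easier.
- The upper bounds count only stored bits. We do not give efficient algorithms for the rounding or for evaluating $\psi$.

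## References

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

Boniece, B. C., Horváth, L., and Trapani, L. Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422, 2026.

Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

Dubey, P. and Müller, H.-G. Fréchet change-point detection. *Annals of Statistics*, 48(6), 2020.

Dziembowski, S. and Pietrzak, K. Intrusion-resilient secret sharing. *FOCS*, 2007.

Faraut, J. and Harzallah, K. Distances hilbertiennes invariantes sur un espace homogène. *Annales de l'Institut Fourier*, 24(3), 1974.

Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H., and Zhou, S. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.

Helgason, S. *Groups and Geometric Analysis*. Academic Press, 1984.

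Keriven, N., Garreau, D., and Poli, I. NEWMA: a new method for scalable model-free online change-point detection. *IEEE Transactions on Signal Processing*, 68, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Li, Y., Nguyen, H. L., and Woodruff, D. P. On sketching matrix norms and the top singular vector. *SODA*, 2014.

Nisan, N. and Zuckerman, D. Randomness is linear in space. *Journal of Computer and System Sciences*, 52(1), 1996.

Raz, R. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Sherstov, A. A. and Storozhenko, A. A. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

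Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

Wang, X., Borsoi, R. A., and Richard, C. Non-parametric online change point detection on Riemannian manifolds. *ICML*, 2024.

Wang, X., Borsoi, R., Breloy, A., and Richard, C. Riemannian change point detection on manifolds with robust centroid estimation. arXiv:2508.18045, 2025.

Wu, Z., Wang, Z., and Deng, M. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

Yang, L. F. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

Zhang, Y., Kutta, T., and Shao, X. Online change-point monitoring for object-valued time series. arXiv:2609.10889, 2026.

## A. Proofs of the main results

### A.1. Theorem 4.1

#### A.1.1. Admissibility

We use $\log u\le\operatorname{arsinh}(u/2)\le\min\{u/2,\log(1+u)\}$ for $u>0$. Let
$$o_j=\Sigma\big(M^{114}(\Theta+M^{-48}w_jI)\big).$$
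The matrix $N_j-M^{-48}w_jI$ is a sum of two terms. The first, $UV^T+M^{-48}\operatorname{diag}(y_i-w_j)$, has rank at most $13\ell$ and operator norm at most $12\ell kM^2+1\le M^4$. The second is diagonal, with entries at most $M^{-115}$ in absolute value. By (4) and the triangle inequality, every sample $x$ from $P_j$ satisfies
$$d(x,o_j)\le119\sqrt{104\ell}\,L+1\le\rho .$$
Since $8k=440(J+2)^2\ell$, formula (4) also gives
$$d(o_1,o_2)\ge60\sqrt{8k}\,L\ge(J+2)\rho,\qquad d(I,x)\le119\sqrt{8k}\,L\le R.$$
The Karcher mean of $P_j$ lies in $\mathcal B(o_j,\rho)$, so the pair is admissible.

#### A.1.2. A Fourier bound for two messages

Let $r=3\ell$. Let $A_1,A_2,Q\in\mathbb R^{r\times r}$ and $z\in\mathbb R^r$ have independent standard Gaussian entries. Write
$$A=(A_1,A_2),\qquad\Gamma=(A,Q,z),\qquad F=(A_1z)^TQ(A_2z).$$

**Lemma A.1.** *Let $a$ and $b$ be measurable maps into $\{1,\dots,K\}$. Let $\chi$ and $g$ be measurable real functions bounded by one in absolute value, and set*
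$$W=g(Q,z)\,\chi\big(A,b(a(A),Q,z)\big).$$
*Then, for every $\omega\ne0$,*
$$|\mathbb E\{We^{\mathrm i\omega F}\}|\le K^{3/(2\ell)}|\omega|^{-\ell}.\tag{8}$$
*The signed measure $S\mapsto\mathbb E\{W\mathbf 1_{F\in S}\}$ has a $C^n$ density whose $n$-th derivative is bounded by $K^{3/(2\ell)}$, where $n=\ell-2$.*

*Proof.* We use one elementary fact. If $v$ is Gaussian in dimension $m$, with any mean and covariance $\tau^2I$, and $q<m$ is even, then
$$\mathbb E\|v\|^{-q}\le\frac{\tau^{-q}}{(m-2)(m-4)\cdots(m-q)}\le\tau^{-q}.\tag{9}$$
The first inequality is an equality for mean zero, and a noncentral chi-square variable stochastically dominates the central one.

For fixed $a_0$ and $z$, define
$$h_{a_0,z}(u,v)=\sum_{b_0=1}^K\Big|\mathbb E_Q\big\{g(Q,z)\mathbf 1_{b(a_0,Q,z)=b_0}\,e^{\mathrm i\omega u^TQv}\big\}\Big|.$$
Conditioning on $(A,z)$ bounds the left side of (8) by $\mathbb E\,h_{a(A),z}(A_1z,A_2z)$.

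*Step 1: the second message.* Let $u,v\in\mathbb R^r$ be independent Gaussian vectors with arbitrary means and covariance $\tau^2I$. We claim that
$$\mathbb E\,h_{a_0,z}(u,v)\le K^{1/(2\ell)}(|\omega|\tau^2)^{-\ell}.\tag{10}$$
Remove each absolute value in $h_{a_0,z}$ by a unimodular factor $\eta_{b_0}(u,v)$, and put
$$Y_{b_0}(Q)=\mathbb E_{u,v}\{\eta_{b_0}(u,v)e^{\mathrm i\omega u^TQv}\}.$$
Then
$$\mathbb E\,h_{a_0,z}(u,v)=\mathbb E_Q\{g(Q,z)Y_{b(a_0,Q,z)}(Q)\}\le\Big(\sum_{b_0}\mathbb E|Y_{b_0}|^{2\ell}\Big)^{1/(2\ell)}.$$
Expand $|Y_{b_0}|^{2\ell}$ using $2\ell$ independent copies $(u_i,v_i)$, and integrate over $Q$ first. This gives
$$\mathbb E|Y_{b_0}|^{2\ell}\le\mathbb E\exp\big(-\tfrac12\omega^2\|\mathbf U\mathbf V^T\|_F^2\big),$$
where $\mathbf U,\mathbf V\in\mathbb R^{r\times2\ell}$ have columns $\pm u_i$ and $v_i$.

The rows of $\mathbf V$ are independent Gaussian vectors. Integrating over them, and dropping the factor at most one that comes from their means, bounds the last expectation by
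$$\mathbb E\det(I+\omega^2\tau^2\mathbf U^T\mathbf U)^{-r/2}\le(|\omega|\tau)^{-2\ell^2}\,\mathbb E\det(\mathbf U^T\mathbf U)^{-\ell/2}.$$
Now $\det(\mathbf U^T\mathbf U)^{1/2}$ is the product of the distances from each column to the span of the earlier ones. Given the earlier columns, each distance is the norm of a Gaussian vector in dimension at least $r-2\ell+1=\ell+1$. By (9), $\mathbb E\det(\mathbf U^T\mathbf U)^{-\ell/2}\le\tau^{-2\ell^2}$. This proves (10).

*Step 2: the first message.* Let $T_{a_0}(A)=\mathbb E_z\,h_{a_0,z}(A_1z,A_2z)$. With independent copies $z_1,\dots,z_\ell$ of $z$,
$$\mathbb E\,T_{a_0}^\ell=\mathbb E\prod_{i=1}^\ell h_{a_0,z_i}(A_1z_i,A_2z_i).$$
Let $\tau_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. Condition on all the $z$'s and on the images of $z_1,\dots,z_{i-1}$ under $A_1$ and $A_2$. Then $A_1z_i$ and $A_2z_i$ are independent Gaussian vectors with covariance $\tau_i^2I$. Applying (10) for $i=\ell,\dots,1$ gives
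$$\mathbb E\,T_{a_0}^\ell\le\big(K^{1/(2\ell)}|\omega|^{-\ell}\big)^\ell\ \mathbb E\prod_i\tau_i^{-2\ell}.$$
Given the earlier vectors, $\tau_i$ is the norm of a standard Gaussian vector in dimension at least $2\ell+1$. By (9), the last expectation is at most one. Since $\mathbb E\,T_{a(A)}(A)\le(\sum_{a_0}\mathbb E\,T_{a_0}^\ell)^{1/\ell}$, we obtain (8).

The Fourier transform in (8) is also bounded by one. By Fourier inversion, the density exists and its $n$-th derivative is bounded by
$$\frac1\pi\Big(1+K^{3/(2\ell)}\int_1^\infty\omega^{-2}d\omega\Big)\le K^{3/(2\ell)}.\qquad∎$$

#### A.1.3. Changing one sample

**Lemma A.2.** *Let $a$ and $b$ be measurable maps into $\{1,\dots,K\}$, and let $\chi$ be measurable with values in $[0,1]$. For the variables of Section 4.2.2, set*
$$\pi_j=\mathbb E\,\chi\big(\Theta,b(a(\Theta),\Theta+N_j)\big).$$
*Then $|\pi_1-\pi_2|\le K^{3/(2\ell)}M^{-\ell}$.*

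*Proof. Step 1: reduction to one entry.* The array $\Xi=(\Theta,U,V)$ has at most $3M^2$ entries. Before conditioning,
$$\mathbb P(|\Xi|_\infty>M)\le3M^2e^{-M^2/2}\le M^{-\ell-2}.\tag{11}$$
The probability that more than $\ell$ of the $y_i$ differ from $w_j$ is at most $(k\alpha_0)^{\ell+1}\le M^{-\ell-1}$. Removing all the conditioning therefore changes $\pi_1-\pi_2$ by at most $4M^{-\ell-1}$. From now on, $\Xi$ has the standard Gaussian density $\varphi$ and the $y_i$ are independent.

Change the laws of $y_1,\dots,y_k$ from $\nu_1$ to $\nu_2$, one at a time. At step $i$, fix the other diagonal terms of (5) and call their sum $D$. Let $e_i$ be the $i$-th basis vector, and define
$$\Phi(y)=\mathbb E\,\chi\Big(\Theta,b\big(a(\Theta),\Theta+UV^T+D+M^{-48}(y+\zeta_i)e_ie_i^T\big)\Big).$$
It suffices to prove that
$$\Big|\int\Phi\,d(\nu_1-\nu_2)\Big|\le\tfrac1{10}K^{3/(2\ell)}M^{-\ell-1}+M^{-\ell-2}.\tag{12}$$
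Indeed, there are $k\le M$ steps, and $1/10+5/M\le1$.

*Step 2: a change of variables.* Let $\varepsilon=M^{-9}$, and fix a value of $\Gamma$. Define
$$v_4=\varepsilon z,\qquad v_3=\varepsilon A_2v_4,\qquad v_2=\varepsilon Qv_3,\qquad v_1=\varepsilon A_1^Tv_2 .$$
Split matrices of size $k\times12\ell$ into four blocks of size $k\times r$. Map $\Xi_0=(\Theta_0,G,H)$ to $\Xi=(\Theta,U,V)$ by
$$\begin{aligned}
V_j&=H_j+e_iv_j^T\quad(1\le j\le4),\\
U_1&=G_1+\varepsilon e_iz^T,\qquad U_2=G_2-\varepsilon G_1A_1^T,\\
U_3&=G_3-\varepsilon G_2Q,\qquad\ U_4=G_4-\varepsilon G_3A_2,\\
\Theta&=\Theta_0+\varepsilon G_1A_1^TH_2^T+\varepsilon G_3A_2H_4^T .
\end{aligned}\tag{13}$$
In the order $H,G_1,G_2,G_3,G_4,\Theta_0$, each block is translated by a function of the earlier blocks. The map is therefore a volume-preserving bijection.

The sum $\sum_jU_jv_j$ telescopes to $\varepsilon G_4z+\varepsilon^5Fe_i$. Since $UV^T=UH^T+(\sum_jU_jv_j)e_i^T$, we get
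$$\Theta+UV^T=Z_0+\varepsilon^5Fe_ie_i^T,\tag{14}$$
where
$$Z_0=\Theta_0+GH^T+\varepsilon\big(e_iz^TH_1^T-G_2QH_3^T+G_4ze_i^T\big).$$
For fixed $\Xi_0$, the matrix $\Theta$ depends only on $A$, and $Z_0$ depends only on $(Q,z)$. For $\beta\in\mathbb R$, put
$$W_\beta=\chi\Big(\Theta,b\big(a(\Theta),Z_0+D+\varepsilon^5\beta e_ie_i^T\big)\Big).$$
For fixed $\Xi_0$ and $\beta$, this function of $\Gamma$ has the form required in Lemma A.1. By (14), the integrand in $\Phi(y)$ equals $W_{F+M^{-3}(y+\zeta_i)}$.

*Step 3: the Gaussian weight.* For a power series in the entries of $\Gamma$, let $\|\cdot\|_M$ be the value obtained by replacing each coefficient by its absolute value and each variable by $M$. This norm is submultiplicative.

Write (13) as $\Xi=\Xi_0+\Delta$. Consider a coordinate of $\Delta$, and suppose that the earlier blocks of $\Xi_0$ have entries bounded by $2M$. Its $\|\cdot\|_M$ norm is at most $\varepsilon M$ in the $V$ blocks, $2\varepsilon rM^2$ in the $U$ blocks, and $8\varepsilon r^2M^3$ in the $\Theta$ block. Since $4r\le M$, all three bounds are at most $M^{-4}$. This has two consequences.

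First, let $\mathcal E=\{|\Gamma|_\infty\le M\}$, an event of probability at least $1/2$. On $\mathcal E$, induction over the blocks shows that $|\Xi|_\infty\le M$ implies $|\Xi_0|_\infty\le2M$.

Second, write $\varphi(\Xi)=\varphi(\Xi_0)e^X$, with $X=-\langle\Xi_0,\Delta\rangle-\|\Delta\|^2/2$. If $|\Xi_0|_\infty\le2M$, then
$$\|X\|_M\le3M^2(2M^{-3}+M^{-8})\le1,\qquad\text{so}\qquad\|e^X\|_M\le e.$$
Expanding $e^X$ into monomials in $\Gamma/M$ gives
$$\mathbf 1_{\mathcal E}\,e^X=\sum_\iota c_\iota f_\iota(A)g_\iota(Q,z),\qquad\sum_\iota|c_\iota|\le e.\tag{15}$$
Here $|f_\iota|,|g_\iota|\le1$, and each product $f_\iota g_\iota$ vanishes outside $\mathcal E$.

The change of variables is valid for every $\Gamma$, so we may average it over $\Gamma$ conditioned on $\mathcal E$. This yields
$$\Phi(y)=\frac1{\mathbb P(\mathcal E)}\int_{|\Xi_0|_\infty\le2M}\varphi(\Xi_0)\,\mathbb E_{\Gamma,\zeta_i}\big\{\mathbf 1_{\mathcal E}e^XW_{F+M^{-3}(y+\zeta_i)}\big\}\,d\Xi_0+\mathrm{err}(y).\tag{16}$$
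By the first consequence and (11), $0\le\mathrm{err}(y)\le M^{-\ell-2}$.

*Step 4: cancellation of moments.* Fix $\Xi_0$ and one product $fg$ from (15). Let $u_\beta$ be the density of the signed measure $S\mapsto\mathbb E\{fgW_\beta\mathbf 1_{F\in S}\}$. Lemma A.1, with $f$ absorbed into $\chi$, gives $|u_\beta^{(n)}|\le K^{3/(2\ell)}$.

Let $\phi$ be the density of $M^{-3}\zeta_i$. By Fubini's theorem,
$$\Psi(y):=\mathbb E\big\{fg\,W_{F+M^{-3}(y+\zeta_i)}\big\}=\int(u_\beta*\phi)(\beta-M^{-3}y)\,d\beta .$$
On $\mathcal E$ we have $|F|\le r^4M^5\le M^9/256$. For $|y|\le1$, the integrand therefore vanishes unless $|\beta|\le M^9/200$.

For each $\beta$, expand the integrand in $y$ about zero. The Taylor polynomial of degree $n-1$ has the same integral under $\nu_1$ and $\nu_2$. The remainder is at most $K^{3/(2\ell)}M^{-3n}/n!$. Hence
$$\Big|\int\Psi\,d(\nu_1-\nu_2)\Big|\le\tfrac1{100}K^{3/(2\ell)}M^{9-3n}\le\tfrac1{100}K^{3/(2\ell)}M^{-\ell-1},$$
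where the last step uses $n=\ell-2$ and $\ell\ge8$. Insert this bound into (15) and (16). Since $2e/100<1/10$, we obtain (12). ∎

#### A.1.4. Changing the stream

Add one bit to the state, recording whether a flag has been raised since time $t_r$. The detector now has $K=2^{s+1}$ states.

Pass from $\mathsf H_0$ to $\mathsf H_1$ by changing the laws of the $B$ samples in the window, one at a time. When the sample at time $t$ is changed, fix the seed and the noise at all other times. Then:

- the state before time $t$ is a function $a(\Theta)$;
- the state after time $t$ is a function $b(a(\Theta),\Theta+N_j)$;
- the final value of the added bit is a function $\chi$ of $\Theta$ and of the state after time $t$.

Lemma A.2 bounds the effect of each change by $K^{3/(2\ell)}e^{-\ell L}$. Summing over the window proves (7).

Finally, Definition 3 requires the left side of (7) to be at least $1/3$. If $s+1\le\ell^2L/3$, this gives $B\ge\frac13\,2^{-\ell L/2}e^{\ell L}\ge e^{\ell L/2}$. ∎

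### A.2. Theorem 4.2

The update (1) moves an iterate a fraction $2\alpha$ of the way to the sample. By convexity, it stays in $\mathcal B(I,R)$. Rounding then moves it by at most $2\lambda\rho$.

*False alarms.* While the samples have law $P_1$, both iterates stay in $\mathcal B(o_1,2\rho)$. This holds initially, and it is preserved because
$$(1-2\alpha)2\rho+2\alpha\rho+2\lambda\rho\le2\rho .$$
The statistic is thus at most $4\rho$.

*Detection.* Let $x$ be the first sample from $P_2$. It is within $2\rho$ of the mean of $P_2$, and $o_1$ is within $\rho$ of the mean of $P_1$. Hence $\delta=d(o_1,x)\ge(J-3)\rho$. After the update,
$$\begin{aligned}
d(m_\lambda,m_\Lambda)&\ge d(m_\lambda,x)-d(m_\Lambda,x)\\
&\ge(1-2\lambda)(\delta-2\rho)-(1-2\Lambda)(\delta+2\rho)-4\lambda\rho\\
&>2(\Lambda-\lambda)\delta-4\rho\ \ge\ 4\rho .
\end{aligned}$$

*Memory.* In normal coordinates, the volume density at a tangent vector with eigenvalues $\theta_1,\dots,\theta_p$ is (Helgason, 1984)
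$$\prod_{i<j}\frac{\sinh(|\theta_i-\theta_j|/2)}{|\theta_i-\theta_j|/2}.$$
It lies between $1$ and $\exp(p^{3/2}\|\theta\|_2/2)$. The open balls of radius $\lambda\rho$ around the points of the separated set are disjoint and lie in $\mathcal B(I,R+\lambda\rho)$. The number of these points is therefore at most
$$\Big(1+\frac R{\lambda\rho}\Big)^{p(p+1)/2}\exp\big(\tfrac12p^{3/2}(R+\lambda\rho)\big).$$
Storing two of them takes the stated number of bits. ∎

### A.3. Theorem 4.3

*Step 1: a family of functions.* Let $\Delta_j(x)$ be the leading principal minor of order $j$, with $\Delta_0=1$. For $\mu\in\mathbb Z^p$, consider the classical power function
$$\Pi_\mu(x)=\prod_{j=1}^p\big(\Delta_j(x)/\Delta_{j-1}(x)\big)^{\mu_j}.$$
For invertible lower triangular $T$, we have $\Pi_\mu(TxT^T)=\Pi_\mu(TT^T)\Pi_\mu(x)$. These maps act transitively by isometries, and the differential of $\log\Pi_\mu$ at $I$ is $H\mapsto\sum_j\mu_jH_{jj}$. Hence $\log\Pi_\mu$ is $\|\mu\|_2$-Lipschitz.

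Let $\mathcal F$ consist of the functions $q(x)=\Pi_\mu(O^TxO)$, where $O$ is orthogonal, $\mu$ is non-increasing, and $\|\mu\|_2\le2\sqrt p$. Since $q(I)=1$,
$$e^{-2\sqrt pR}\le q\le e^{2\sqrt pR}\quad\text{on }\mathcal B(I,R).\tag{17}$$

Each such $\mu$ is a sum of vectors of the forms $(1,\dots,1,0,\dots,0)$ and $(0,\dots,0,-1,\dots,-1)$, whose $\ell_1$ norms add up to $\|\mu\|_1\le2p$. The first form gives a minor of $x$. The second gives $\Delta_j(x)/\det x$, which is a minor of $x^{-1}$ of order $p-j$ by Jacobi's identity. Thus every $q\in\mathcal F$ is a polynomial of degree at most $2p$ in the entries of $x$ and $x^{-1}$. The span of $\mathcal F$ has dimension $m\le(p+1)^{4p}$.

*Step 2: separation.* For an admissible pair, $d(o_1,o_2)\ge(J-2)\rho$. Choose an invertible $g$ with
$$g^To_1g=I,\qquad g^To_2g=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_p}),\qquad\theta_1\ge\dots\ge\theta_p .$$
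Let $\mu$ be $2\sqrt p\,\theta/\|\theta\|_2$, with each entry rounded toward zero. Then $\mu$ is non-increasing, $\|\mu\|_2\le2\sqrt p$, and $\langle\mu,\theta\rangle\ge\sqrt p\,\|\theta\|_2$.

Write $g=OT^T$ with $O$ orthogonal and $T$ lower triangular, and let $q(x)=\Pi_\mu(O^TxO)$. Then
$$\log q(o_2)-\log q(o_1)=\langle\mu,\theta\rangle\ge(J-2)\sqrt p\,\rho .$$
For $x\in\mathcal B(o_1,\rho)$ and $x'\in\mathcal B(o_2,\rho)$, the Lipschitz bound gives
$$\log q(x')-\log q(x)\ge(J-6)\sqrt p\,\rho\ge1 .$$
Together with (17), this implies $\mathbb E_{P_2}q-\mathbb E_{P_1}q\ge e^{-2\sqrt pR}$.

*Step 3: one random feature.* The family $\mathcal F$ is compact. Choose a basis $q_1,\dots,q_m\in\mathcal F$ of its span with maximal absolute determinant. By Cramer's rule, every member of $\mathcal F$ has coordinates in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch & Kleinberg (2004).

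Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[-1,1]$, and set
$$\psi=m^{-1}e^{-2\sqrt pR}\sum_i\omega_iq_i,\qquad\gamma=m^{-2}e^{-4\sqrt pR}.$$
By (17), $|\psi|\le1$. The difference $\delta=\mathbb E_{P_2}\psi-\mathbb E_{P_1}\psi$ is linear in the $\omega_i$. By Step 2, one of its coefficients is at least $\gamma$ in absolute value. Therefore $|\delta|\ge\gamma/10$ with probability at least $9/10$.

*Step 4: the detector.* Let $u=\gamma/400$ and $B=\lceil u^{-3}\rceil$. Run (2) from zero with $\lambda=1/B$, $\Lambda=2/B$ and $\xi=4u$. After each step, round toward zero to a multiple of $u/(2B)$. The rounding changes $z_\Lambda-z_\lambda$ by at most $u$ at any time, and the state takes $O(\log(1/\gamma))$ bits.

Condition on $\psi$. Without rounding,
$$z_\Lambda-z_\lambda=\sum_{i=0}^t\kappa_i\psi(x_{t-i}),\qquad\kappa_i=\Lambda(1-\Lambda)^i-\lambda(1-\lambda)^i .$$
We have $\sum_i\kappa_i^2\le\max_i|\kappa_i|\sum_i|\kappa_i|\le4/B$. By Hoeffding's inequality, this sum stays within $u$ of its mean throughout the window, except with probability at most $2Be^{-Bu^2/8}\le1/10$.

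Under $\mathsf H_0$, the mean is at most $(1-\lambda)^{t_r}$ in absolute value. This is at most $u$ for large $t_r$, uniformly over the pairs. The rounded statistic is then at most $3u$, so $p_{\rm FA}\le1/10$.

Under $\mathsf H_1$, the mean at time $t_r+B-1$ has the additional term
$$\delta\big((1-1/B)^B-(1-2/B)^B\big).$$
The bracket exceeds $1/5$. When $|\delta|\ge\gamma/10$, this term is at least $8u$ in absolute value, and the rounded statistic is at least $5u$. Hence $p_{\rm D}\ge4/5$.

The theorem follows from $\log(1/\gamma)\le8p\log(p+1)+4\sqrt pR$. ∎

### A.4. Proposition 5.2

At a global minimizer, the expected squared distance is at most $\rho^2$. Some point of the support is thus within $\rho$ of the minimizer, and the whole support is within $3\rho$. Two samples from the same law are therefore at most $2\rho$ apart, and samples from different laws are at least $14\rho$ apart.

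In each space there is a continuous map $\psi$ into a Hilbert space for which $\|\psi(x)-\psi(y)\|^2$ is at most $1$ in the first case and at least $7$ in the second:

- In Euclidean space, take $\psi(x)=x/(2\rho)$.
- On the Grassmann manifold, take the orthogonal projector divided by $2\sqrt2\rho$. In terms of the principal angles, $d^2=\sum_i\theta_i^2$, while the squared Frobenius distance between projectors is $2\sum_i\sin^2\theta_i$.
- On real hyperbolic space, $d(x,y)=\|\psi_0(x)-\psi_0(y)\|^2$ for some Hilbert-valued map $\psi_0$ (Faraut & Harzallah, 1974). Take $\psi=\psi_0/\sqrt{2\rho}$.

Let the seed consist of $s$ independent centered Gaussian fields with covariance $\kappa(x,y)=\exp(-\|\psi(x)-\psi(y)\|^2/3)$. Store their signs at the latest sample, and raise a flag when more than $0.35s$ signs change.

Given two consecutive samples $x$ and $y$, the signs change independently, each with probability $\arccos(\kappa(x,y))/\pi$. This is at most $0.25$ in the first case and at least $0.45$ in the second. Hoeffding's inequality bounds both error probabilities by $e^{-s/50}$. ∎
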